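# Truncation Error and Spurious Spikes of Maximum Entropy Densities

Claude

*Autonomous unpublished manuscript*

**Abstract** A maximum entropy (maxent) density is usually computed on an interval $[-M,M]$ chosen to hold almost all of the probability. This paper asks how $M$ must depend on the number $m$ of power moments. For standard normal moments, with $m$ even and $M/\sqrt m$ tending to a finite positive limit, there are three regimes. If the limit exceeds $2$, the entropy lost by truncation is asymptotic to the omitted tail probability. If it is below $\sqrt2$, there is no solution. In between, the loss is exponentially larger than the tail probability, and the outer part of the fitted density breaks into exponentially narrow spikes. We find the exact error exponents and the position, number and width of the spikes. Corresponding results hold for every target whose log-density is a polynomial. If instead the log-density is continuous, is asymptotic to $-c|x|^\alpha$ with $\alpha\ge1$, and is not entire, a wider interval does not protect the tails. Along a subsequence of $m$, the fitted density is then doubly exponentially small on most of an interval whose length is of order $m^{1/\alpha}$.

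**Keywords** Entropy maximization, Cross entropy, Truncation, Moment conditions, Equilibrium measure

**JEL Classification** C02, C14, C63

## 1. INTRODUCTION

To compute a maxent density on the real line one first replaces the line by a bounded interval. Kim and Lee (2012) do so by drawing points uniformly from $[-M,M]$ and reweighting them to satisfy the moment conditions. They suggest choosing $M$ to cover nearly all of the probability, for example four standard deviations, and they fit up to ten moments. Their rule looks at the tail probability but not at the number of moments. In this paper we determine when such a rule is right and what happens when it is not. We study the density that their method estimates, so the errors we find remain however many points are drawn.

Maxent densities with many moments have been studied mainly on a fixed support. On a bounded interval, Mead and Papanicolaou (1984) treat existence, Borwein and Lewis (1991) treat convergence, and Barron and Sheu (1991) give rates. Frontini and Tagliani (1997) study convergence of the entropy on unbounded supports. For fixed moments, Junk (2000) and Novi Inverardi and Tagliani (2021) examine cases in which no solution exists, and Tanaka and Toda (2015) bound the error of discretization. In recent numerical work the truncation point is still an input chosen by the user (Zabolotnii, 2026). We know of no earlier determination of the truncation error when $m$ and $M$ grow together.

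Let the target density be $e^{-V}$, where $V$ is a polynomial with leading term $cx^\alpha$. It is then its own maxent density for all $m\ge\alpha$, so truncation is the only source of error. Let $m$ be even, and let $m/(cM^\alpha)$ tend to a positive limit $\tau$ as $M\to\infty$. For an explicit constant $\tau_\alpha$ we show the following. (1) If $\tau<\tau_\alpha/2$, the entropy loss is asymptotic to the tail probability, and the ratio of the fitted density to the target tends to one uniformly on $[-M,M]$. (2) If $\tau_\alpha/2<\tau<\tau_\alpha$, the loss is exponentially larger. The ratio still tends to one on a central interval, but outside it the density consists of narrow spikes. (3) If $\tau>\tau_\alpha$, no solution exists. In the first two cases we also find the exact exponent of the error in the distribution function.

We then take a continuous $V\sim c|x|^\alpha$, $\alpha\ge1$, that is not entire, as for a mixture of two different normal densities. Along a subsequence of $m$ the tails of the fitted density collapse, for any choice of $M$ that exceeds the existence threshold by a fixed factor.

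The threshold in (3) is essentially classical, since it reflects the largest zeros of orthogonal polynomials (Rakhmanov, 1984; Mhaskar and Saff, 1984). Our tools come from the same theory (Saff and Totik, 1997), and we write equilibrium measures as mixtures of arcsine laws following Buyarov and Rakhmanov (1999). The last result adapts the idea behind the theorem of Blatt and Saff (1986) on polynomials of near best approximation. What is particular to the maxent problem is that the external field is not known in advance. It has a kink whose position depends on the size of the error, and the error is found from a consistency condition.

Section 2 sets up the problem and collects the tools. Section 3 derives the truncation error and the shape of the fitted density. Section 4 treats normal and non-entire targets, and Section 5 concludes.

## 2. THE TRUNCATED MAX-ENT DENSITY

Throughout, the target is a probability density $p_0=e^{-V}$ on $\mathbb R$, with distribution function $P_0$, such that

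$$V\text{ is continuous},\qquad V(x)/|x|^\alpha\to c\quad(|x|\to\infty),\qquad c>0,\ \alpha\ge1. \tag{1}$$

Let $\mathcal P_m$ be the real polynomials of degree at most $m$. For a positive continuous reference $q$, consider the following problem over densities $p$ on $[-M,M]$:

$$\min_p\int_{-M}^M p\log\frac pq\quad\text{subject to}\quad\int_{-M}^M gp=\int_{\mathbb R}gp_0\ \text{ for all }g\in\mathcal P_m. \tag{2}$$

A constant $q$ gives the maxent density of Kim and Lee (2012). We write $p_{m,M}$ for the solution with $q=p_0$, and $P_{m,M}$ for its distribution function.

If $V\in\mathcal P_m$, the constraints fix $\int Vp$, and **the two solutions coincide**. The minimum

$$D=\int_{-M}^M p_{m,M}\log(p_{m,M}/p_0)$$

is then the entropy lost by truncation. For other $V$, it is a lower bound on the cross entropy relative to $p_0$ of every density that satisfies the constraints.

We begin with a standard criterion for existence.

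**Proposition 1.** *Some density satisfies the constraints in (2) if and only if $\int gp_0<0$ for every nonzero $g\in\mathcal P_m$ that is nonpositive on $[-M,M]$. In that case the unique solution is $qe^f$ for some $f\in\mathcal P_m$.*

*Proof.* Necessity is immediate. Under the condition, the convex function $g\mapsto\int_{-M}^Mqe^g-\int gp_0$ tends to infinity along every ray in $\mathcal P_m$, so it has a minimizer $f$. The first order condition says that $qe^f$ is feasible. For any feasible $p$, the objective equals $\int p\log\{p/(qe^f)\}+\int fp_0$, which is minimized only at $qe^f$. □

**Proposition 2.** *Let $m\ge2$ be even and suppose that $p_{m,M}=p_0e^f$ exists. Then $f$ has $m$ simple zeros in $(-M,M)$ and a positive leading coefficient.*

*Proof.* The function $p_{m,M}-p_0$ is orthogonal to $\mathcal P_m$. It therefore changes sign at least $m+1$ times, since otherwise a polynomial in $\mathcal P_m$ would share its signs. It is negative for $|x|>M$, so the number of changes is even and at least $m+2$. Inside the interval it has the sign of $f$, which accounts for at most $m$ changes. Hence there are exactly $m$ changes inside and one at each endpoint. □

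We next construct the functions that govern the size of $f$. Let $G(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$. It vanishes on $[-1,1]$ and equals $\operatorname{arccosh}|y|$ at real $|y|\ge1$. For a measure $\nu$ put $L_\nu(z)=\int\log|z-t|\,d\nu(t)$. The arcsine law $\omega_r$ on $[-r,r]$ satisfies $L_{\omega_r}(z)=G(z/r)+\log(r/2)$.

For $s\ge0$ define

$$Q_s(y)=\max\{|y|^\alpha/2,\ |y|^\alpha-s/2\},$$

$$T_s(r)=\frac2\pi\int_0^r\frac{tQ_s'(t)\,dt}{\sqrt{r^2-t^2}}=\frac{\alpha r^\alpha}{\pi}\int_0^{\pi/2}\big(1+\mathbf 1\{(r\sin\theta)^\alpha>s\}\big)\sin^\alpha\theta\,d\theta .$$

The function $T_s$ is continuous and strictly increasing. Put

$$\tau_\alpha=T_0(1)=\frac{2\alpha}\pi\int_0^{\pi/2}\sin^\alpha\theta\,d\theta .$$

As $s$ goes from $0$ to $1$, $T_s(1)$ decreases strictly from $\tau_\alpha$ to $\tau_\alpha/2$, and it is constant afterwards. The exponent $s(\tau)$ in our results is defined by

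$$\begin{aligned}
&T_{s(\tau)}(1)=\tau,\quad 0<s(\tau)\le1, &&\text{if }\tau_\alpha/2\le\tau<\tau_\alpha,\\
&s(\tau)=2-\alpha\tau_\alpha\int_0^{(2\tau/\tau_\alpha)^{1/\alpha}}r^{\alpha-1}\operatorname{arccosh}(1/r)\,dr, &&\text{if }0<\tau<\tau_\alpha/2 .
\end{aligned}\tag{3}$$

Finally, for $s\ge0$ and $\tau>0$, let $b=\min\{1,T_s^{-1}(\tau)\}$ and

$$\begin{aligned}
\mu_{s,\tau}&=\int_0^b\omega_r\,dT_s(r)+(\tau-T_s(b))\,\omega_1,\\
\Phi_{s,\tau}(z)&=\int_0^bG(z/r)\,dT_s(r)+(\tau-T_s(b))\,G(z),\\
h(s,\tau)&=s/2+\max_{y\in\mathbb R,\ |y|\ge1}\{\Phi_{s,\tau}(y)-|y|^\alpha\}.
\end{aligned}$$

The measure $\mu_{s,\tau}$ is absolutely continuous, with mass $\tau$ and support $[-b,b]$. The function $\Phi_{s,\tau}$ is uniformly continuous on $\mathbb C$ and differs from $L_{\mu_{s,\tau}}$ by a constant.

**Lemma 3.** *(a) We have $\Phi_{s,\tau}\le Q_s$ on $[-1,1]$, with equality exactly on $[-b,b]$. If $T_s(1)\ge\tau$, the inequality holds on all of $\mathbb R$.*

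*(b) If $\tau>\tau_\alpha$, then $h(s,\tau)>0$ for all $s\ge0$. If $\tau<\tau_\alpha$, then $h(0,\tau)<0$, and $s(\tau)$ is the only zero of $h(\cdot,\tau)$. If $\tau<\tau_\alpha/2$, then $1<s(\tau)<2$.*

*Proof.* For $y>0$, integrate by parts and use $\int_t^y dr/\{r\sqrt{(y^2-r^2)(r^2-t^2)}\}=\pi/(2ty)$ to get

$$\int_0^\infty G(y/r)\,dT_s(r)=\int_0^y\frac{y\,T_s(r)\,dr}{r\sqrt{y^2-r^2}}=\int_0^yQ_s'(t)\,dt=Q_s(y).$$

This gives (a).

Suppose that $T_s(1)<\tau$. For $y\ge1$ we have $\Phi_{s,\tau}(y)\ge1-s/2+(\tau-T_s(1))G(y)$. Since $G(y)\sim\sqrt{2(y-1)}$ as $y\downarrow1$, it follows that $h(s,\tau)>0$.

Suppose that $T_s(1)\ge\tau$. Then

$$|y|^\alpha-\Phi_{s,\tau}(y)=\tfrac12\min(|y|^\alpha,s)+\int_b^\infty G(y/r)\,dT_s(r)$$

is nondecreasing in $|y|$, so $h(s,\tau)=s/2+\Phi_{s,\tau}(1)-1$. For $s\le1$ this equals $\Phi_{s,\tau}(1)-Q_s(1)$, which is zero if $T_s(1)=\tau$ and negative otherwise. For $s\ge1$ we have $T_s(r)=\tau_\alpha r^\alpha/2$ on $[0,1]$. Hence $\Phi_{s,\tau}(1)$ does not depend on $s$ and lies in $(0,1/2]$, with the value $1/2$ only when $\tau=\tau_\alpha/2$. Solving $h=0$ in these cases gives (3). □

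We now rescale by $x=My$, and put

$$N=cM^\alpha,\qquad W(y)=Mp_0(My).$$

By (1), as $M\to\infty$,

$$\big|\log W(y)+N|y|^\alpha\big|\le o(N)\max(1,|y|^\alpha)\quad\text{uniformly in }y. \tag{4}$$

Thus the tail probability $\delta=\int_{|y|>1}W$ is $e^{-N+o(N)}$. Also, suppose a function is bounded by $e^{O(N)}|y|^{O(N)}$ for $|y|\ge1$. Its integral against $W$ over $|y|>Y$ is then below any prescribed power of $e^{-N}$, once the constant $Y$ is large. We drop such tails without further comment. All $o(N)$ terms are uniform, and $C$ denotes constants independent of $N$.

**Lemma 4.** *(a) Let $g$ be a polynomial of degree $O(N)$, let $\Lambda$ have Lipschitz constant $\alpha$ on $[-1,1]$, and put $U=\max_{[-1,1]}|g|e^{-N\Lambda}$. Then $|g'|\le CN^3Ue^{N\Lambda}$ and $|g''|\le CN^6Ue^{N\Lambda}$ on $[-1,1]$. Moreover, $|g|e^{-N\Lambda}\ge U/2$ on an interval of length $1/(CN^3)$.*

*(b) Fix $0<\tau<\tau_\alpha$. There is $\eta>0$ such that, for large $N$, all $g$ of degree at most $\tau N$ and all $z\in\mathbb C$,*

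$$|g(z)|\le e^{N\Phi_{0,\tau}(z)+o(N)}\int_{-1}^1|g|W,\qquad\int_{|y|>1}|g|W\le e^{-\eta N}\int_{-1}^1|g|W .$$

*Proof.* Markov's inequality states that $\max_J|g'|\le2(\deg g)^2|J|^{-1}\max_J|g|$ on any interval $J$. Applied with $|J|=1/N$, it gives the derivative bounds. It follows that $|g|e^{-N\Lambda}$ has Lipschitz constant $CN^3U$, which completes (a).

For (b), take $\Lambda=|y|^\alpha$. By (a) and (4), $U\le e^{o(N)}\int_{-1}^1|g|W$. The function $\log|g|-N\Phi_{0,\tau}$ is subharmonic off $[-b,b]$, bounded above at infinity, and at most $\log U$ on $[-b,b]$. The maximum principle gives the first inequality. The second follows by integration, because $h(0,\tau)<0$. □

## 3. THE EFFECT OF TRUNCATION

When $p_{m,M}=p_0e^f$ exists and $m$ is even, let $y_1<\dots<y_m$ be the zeros of $F(y)=f(My)$. Put $\nu_N=N^{-1}\sum_j\delta_{y_j}$, where $\delta_y$ is the point mass at $y$. We call an interval $[y_j,y_{j+1}]$ a *crest* if $F>0$ in its interior and a *trough* if $F<0$ there.

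**Theorem 5.** *Assume (1). Let $M\to\infty$, and let $m$ be even with $m/N\to\tau\in(0,\infty)$.*

*(a) For large $M$, problem (2) has a solution if $\tau<\tau_\alpha$ and has none if $\tau>\tau_\alpha$.*

*(b) Let $\tau<\tau_\alpha$ and $s=s(\tau)$. Then $\nu_N\to\mu_{s,\tau}$ weakly, and*

$$\sup_t|P_{m,M}(t)-P_0(t)|=e^{-sN/2+o(N)},\qquad D=e^{-\min(s,1)N+o(N)} .$$

*The first formula also holds for $\int|p_{m,M}-p_0|$. If $\tau<\tau_\alpha/2$, then $D/\delta\to1$.*

*Proof.* Existence for $\tau<\tau_\alpha$ follows from Proposition 1 and Lemma 4(b), applied with a slightly larger $\tau$. Now let $\tau$ be arbitrary, and consider any sequence of $M$ along which the solution exists.

Put $\rho=(e^F-1)W$ on $[-1,1]$ and $\rho=-W$ elsewhere. The constraints say that $\int g\rho=0$ for $g\in\mathcal P_m$. Taking $g=F$, we may define $E>0$ and $\sigma$ by

$$E=e^{-\sigma N}=\int_{-1}^1F(e^F-1)W=\int_{|y|>1}FW. \tag{5}$$

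Taking $g=1$ gives $\delta=\int_{-1}^1(e^F-1)W$. Since $(e^u-1)/u\le(1+e^u)/2$, the Cauchy–Schwarz inequality yields $\delta^2\le E$. Hence $\sigma\le2+o(1)$. Put $s_N=\max(\sigma,0)$ and

$$\Lambda(y)=\max\{(|y|^\alpha-\sigma)/2,\ |y|^\alpha-\sigma\}=Q_{s_N}(y)+\Lambda(0),\qquad\Lambda(0)=s_N/2-\sigma .$$

*Step 1: upper bounds.* Let $v=|F|e^{-N\Lambda}$. The definition of $\Lambda$ gives

$$\min(F^2,|F|)\,e^{-N|y|^\alpha}\ge E\min(v^2,v).$$

As $u(e^u-1)\ge\frac12\min(u^2,|u|)$, (4) and (5) imply $\int_{-1}^1\min(v^2,v)\le e^{o(N)}$. By Lemma 4(a),

$$|F|,\ |F'|,\ |F''|\le e^{N\Lambda+o(N)}\quad\text{on }[-1,1]. \tag{6}$$

The negative part $\rho_-$ is at most $\min(1,|F|)W$ on $[-1,1]$, and $\min(0,\Lambda)-|y|^\alpha=-\sigma-\Lambda$. Therefore

$$\rho_-\le Ee^{-N\Lambda+o(N)}\quad\text{on }[-1,1]. \tag{7}$$

*Step 2: a lower bound between any two consecutive zeros.* For $J=[y_j,y_{j+1}]$ let

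$$F_J(y)=\frac{F(y)}{(y-y_j)(y-y_{j+1})}\in\mathcal P_{m-2}.$$

This is a second divided difference of $F$. So $F_J(y)=F''(\xi)/2$ for some $\xi$ in the convex hull of $y$ and $J$.

By Proposition 2, $(1-y^2)F\rho\ge0$ on the whole line. Thus $(1-y^2)F_J\rho$ is nonpositive on $J$ and nonnegative elsewhere. Its integral is zero, so

$$\int_J(1-y^2)|F_J\rho|=\int_{\mathbb R\setminus J}|(1-y^2)F_J\rho|\ \ge\int_{|y|>1}\frac{|y|-1}{|y|+1}FW\ \ge Ee^{-o(N)}. \tag{8}$$

For the last inequality, note that $F$ increases with $|y|$ on each side of $[-1,1]$. By (4), the contribution to (5) from $1<|y|<1+1/N$ is at most $e^{o(N)}$ times that from $1+1/N<|y|<1+2/N$.

If $J$ is a trough, then $|\rho|=\rho_-$ on $J$, and (7) and (8) give

$$|J|\max_J\big(|F_J|e^{-N\Lambda}\big)\ge e^{-o(N)}. \tag{9}$$

*Step 3: the distribution of the zeros.* Let $A$ be the leading coefficient of $F$, and put $\ell_N=N^{-1}\log A-\Lambda(0)$. By (6),

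$$\ell_N+L_{\nu_N}\le Q_{s_N}+o(1)\quad\text{on }[-1,1].$$

Integrating over $[-1,1]$ shows that $\ell_N$ is bounded above. It is bounded below by (9), since $|F_J|\le A2^m$ on $J$. Pass to a subsequence along which $\ell_N\to\ell$, $s_N\to s\in[0,2]$ and $\nu_N\to\nu$.

For each interval $I$, the function $t\mapsto\int_I\log|y-t|\,dy$ is continuous. We may therefore integrate the last display over $I$ and take limits, which gives

$$\ell+L_\nu\le Q_s\quad\text{almost everywhere on }[-1,1]. \tag{10}$$

If $y\in\operatorname{supp}\nu$, every neighborhood of $y$ eventually contains a trough. By (9), there are troughs $J$ and points $z_N\to y$ with $N^{-1}\log|F_J(z_N)|-\Lambda(0)\ge Q_s(y)-o(1)$. The normalized zero measure of $F_J$ also tends to $\nu$. Bound $\log|z_N-t|$ above by $\max(\log|z_N-t|,-k)$, let $N\to\infty$, and then let $k\to\infty$. We obtain

$$\ell+L_\nu\ge Q_s\quad\text{on }\operatorname{supp}\nu. \tag{11}$$

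In particular $\nu$ has finite logarithmic energy. Write $\mu=\mu_{s,\tau}$ and $\Phi_{s,\tau}=\ell'+L_\mu$. From (10), (11), Lemma 3(a) and the absolute continuity of $\mu$,

$$\int(L_\nu-L_\mu)\,d\nu\ \ge\ \tau(\ell'-\ell)\ \ge\int(L_\nu-L_\mu)\,d\mu .$$

For distinct compactly supported measures of equal mass and finite energy, $\int(L_\nu-L_\mu)\,d(\nu-\mu)<0$ (Saff and Totik, 1997, Lemma I.1.8). Hence $\nu=\mu$, and then $\ell=\ell'$ by (10) and (11).

*Step 4: the consistency condition.* By Step 3, $N^{-1}\log F(y)-\Lambda(0)\to\Phi_{s,\tau}(y)$ locally uniformly on $|y|>1$. Near $\pm1$ we use the monotonicity of $F$ and the continuity of $\Phi_{s,\tau}$. The last integral in (5) then gives

$$N^{-1}\log E-\Lambda(0)\to\max_{|y|\ge1}\{\Phi_{s,\tau}(y)-|y|^\alpha\}.$$

The left side equals $-s_N/2$, so $h(s,\tau)=0$. By Lemma 3(b) this is impossible for $\tau>\tau_\alpha$, which proves (a). For $\tau<\tau_\alpha$ it forces $s=s(\tau)>0$. Thus $\sigma\to s(\tau)$ and $\nu_N\to\mu_{s(\tau),\tau}$ along the full sequence.

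*Step 5: the errors.* We have $\Lambda\ge\Lambda(0)=-s/2+o(1)$ and $s<2$. By (7),

$$\int|\rho|=2\int\rho_-\le2\delta+e^{-sN/2+o(N)}=e^{-sN/2+o(N)} .$$

Since $0\in\operatorname{supp}\mu$, there are troughs $J$ that shrink to $0$. On them $|F_J|\le e^{-sN/2+o(N)}$ by (6), so (8) gives $|\int_J\rho|\ge e^{-sN/2-o(N)}$. The two distance formulas now follow from

$$\Big|\int_J\rho\Big|\le2\sup_t|P_{m,M}(t)-P_0(t)|\le\int|\rho| .$$

Finally, $D=\delta+\int_{-1}^1(Fe^F-e^F+1)W$, and $0\le ue^u-e^u+1\le u(e^u-1)$. Hence $\delta\le D\le\delta+E$. Pinsker's inequality gives $D\ge\frac12(\int|\rho|)^2=e^{-sN+o(N)}$. These bounds prove the formula for $D$. If $\tau<\tau_\alpha/2$, then $s>1$, so $E/\delta\to0$. □

The change at $\tau_\alpha/2$ is visible in the density itself. Lengths in the next theorem are measured in the variable $y=x/M$.

**Theorem 6.** *Under the assumptions of Theorem 5, let $\tau<\tau_\alpha$ and $s=s(\tau)$.*

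*(a) If $\tau<\tau_\alpha/2$, then $p_{m,M}/p_0\to1$ uniformly on $[-M,M]$. If $\tau>\tau_\alpha/2$, the same holds on $|x|\le y'M$ for each fixed $y'<s^{1/\alpha}$.*

*(b) Let $\tau>\tau_\alpha/2$, and let $K$ be a compact interval in $\{s^{1/\alpha}<|y|<1\}$. The number of crests that meet $K$ is $N\mu_{s,\tau}(K)/2+o(N)$. Uniformly over these crests, a crest containing the point $y$ has*

$$\text{length }\ e^{-N(|y|^\alpha-s)/2+o(N)}\qquad\text{and fitted probability }\ e^{-N|y|^\alpha+o(N)} .$$

*If $y\in K$ is at distance $d>0$ from the union of all crests, then*

$$p_{m,M}(My)\le p_0(My)\exp\big\{-d^2e^{N(|y|^\alpha-s)-o(N)}\big\}.$$

*Proof.* Part (a) follows from (6), because $\Lambda$ is negative and bounded away from zero on the stated sets.

In (b), $\mu_{s,\tau}$ has support $[-1,1]$ and no atoms. This gives the count, since crests and troughs alternate. It also shows that the largest spacing of the zeros tends to zero. We work in a slightly larger compact interval than $K$, inside the same open set. There $\Lambda=|y|^\alpha-s+o(1)$, and we may treat $\Lambda$ as constant over any bounded number of consecutive crests and troughs.

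Let $J$ be a trough. By (6) and (9), $|J|\ge e^{-o(N)}$ and $\max_J|F_J|\ge e^{N\Lambda-o(N)}$. Markov's inequality, used twice, gives $\max_J|F_J|\le2m^4|J|^{-2}\max_J|F|$. Hence $\max_J|F|\ge e^{N\Lambda-o(N)}$.

Now let $J$ be a crest, and let $z_-$ and $z_+$ maximize $|F|$ on the two adjacent troughs. Then $|F_J(z_\pm)|\ge|F(z_\pm)|/4\ge e^{N\Lambda-o(N)}$. All zeros of $F_J$ are real and none lies in $[z_-,z_+]$, so $\log|F_J|$ is concave there. Together with (6), this gives

$$|F_J|=e^{N\Lambda+o(N)}\quad\text{on }[z_-,z_+]. \tag{12}$$

These intervals cover $K$, and $|F(y)|\ge\operatorname{dist}(y,J)^2|F_J(y)|$. The last assertion of (b) follows.

Next we show that the second integral in (8) is at most $Ee^{o(N)}$ for this crest. On the two adjacent troughs this follows from (6) and (7). Beyond them the distance to $J$ is at least $e^{-o(N)}$, so $|(1-y^2)F_J|\le e^{o(N)}|F|$, while $\int|F\rho|=2E$. Since $1-y^2$ is bounded below on $J$, (8) and (12) yield

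$$\int_J\rho=Ee^{-N\Lambda+o(N)}=e^{-N|y|^\alpha+o(N)} .$$

Adding $\int_JW\le e^{-N|y|^\alpha+o(N)}$ gives the fitted probability. The same two estimates show that $\max_JF\ge e^{-o(N)}$.

In the other direction, $\max_JF\le CN$. Indeed, by (6), $F$ stays within $1$ of this maximum on an interval of length $e^{-CN}$, while $W\ge e^{-CN}$ on $[-1,1]$ and $\int_{-1}^1e^FW=1$. But (12) gives $\max_JF=|J|^2e^{N\Lambda+o(N)}$. Therefore $|J|=e^{-N\Lambda/2+o(N)}$. □

The crests in (b) are the spikes. Each carries, on the exponential scale, as much probability as the target assigns to its neighborhood. Yet a uniform sample whose size is subexponential in $N$ misses every spike that meets $K$, with probability tending to one.

## 4. NORMAL AND NON-ENTIRE TARGETS

For the standard normal target, $p_{m,M}$ is the maxent density on $[-M,M]$ and the exponent is elementary.

**Corollary 7.** *Let $p_0$ be standard normal, let $M\to\infty$, and let $m$ be even with $2m/M^2\to\tau\in(0,\infty)$. If $\tau>1$, there is no solution for large $M$. If $\tau<1$, the entropy loss is $\exp\{-\min(s,1)M^2/2+o(M^2)\}$ and the uniform error of the distribution function is $\exp\{-sM^2/4+o(M^2)\}$, where*

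$$s=\begin{cases}1+\sqrt{1-2\tau}-2\tau\operatorname{arccosh}\big(1/\sqrt{2\tau}\big),&0<\tau\le1/2,\\[2pt]
\cos^2\theta,\ \text{ with }\ 2\theta+\sin2\theta=\pi(2\tau-1),\ \ 0<\theta<\pi/2,&1/2<\tau<1.\end{cases}$$

*In the second case the spikes occupy $M\cos\theta<|x|<M$, in the sense of Theorem 6.*

*Proof.* Here $\alpha=2$, $c=1/2$ and $\tau_2=1$. For $s=\cos^2\theta$ we have $T_s(1)=\frac12+(2\theta+\sin2\theta)/(2\pi)$. Also,

$$2\int_0^br\operatorname{arccosh}(1/r)\,dr=b^2\operatorname{arccosh}(1/b)+1-\sqrt{1-b^2}.$$

Substitute these into (3) and apply Theorems 5 and 6. □

Some values of the exponent are as follows.

| $M/\sqrt m$ | 4.00 | 2.83 | 2.31 | 2.00 | 1.79 | 1.63 | 1.51 |
|---|---|---|---|---|---|---|---|
| $s$ | 1.54 | 1.27 | 1.09 | 1.00 | 0.96 | 0.84 | 0.60 |

Kim and Lee (2012) use $m=10$ and $M=8$, so that $M/\sqrt m=2.53$. Their rule $M=4$ would give $1.26$. The corollary is asymptotic, so these ratios are only a guide at such small $m$.

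For a polynomial $V$, a wide enough interval removes the spikes. We now show that it cannot protect the tails of a target whose log-density is not entire. From here on the reference is uniform. Define $a_m$ by $m=\tau_\alpha c\,a_m^\alpha$, which is the existence threshold of Theorem 5.

**Theorem 8.** *Assume (1), and suppose that $V$ is not the restriction of an entire function. Fix $\varepsilon>0$ and choose any $M_m\ge(1+\varepsilon)a_m$. For large even $m$, let $p_m$ be the maxent density on $[-M_m,M_m]$ with the first $m$ moments of $p_0$. There is a subsequence of $m$ along which, for every $\xi>0$,*

$$e^{c|x|^\alpha-\xi m}\le-\log p_m(x)\le e^{c|x|^\alpha+\xi m}$$

*holds for all $x\in[-a_m,a_m]$ outside a set of Lebesgue measure $o(a_m)$.*

*Proof.* We rescale by $\bar M=(1+\varepsilon)a_m$ in place of $M$. Thus $N=c\bar M^\alpha$, $W(y)=\bar Mp_0(\bar My)$, and $\tau=m/N$ is a constant below $\tau_\alpha$. Let $\Phi=\Phi_{0,\tau}$ and $\mu=\mu_{0,\tau}$, for which $b=1/(1+\varepsilon)$.

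By Theorem 5(a) and Proposition 1, $p_m=e^{f_m}$ exists, with $f_m\in\mathcal P_m$. Put $F(y)=f_m(\bar My)$. Let $H_m=-\int FW$ be the entropy of $p_m$, and let $H_0=\int Vp_0$.

*Step 1: an upper bound.* The variance is fixed, so $H_m\le C$. The positive part of $F$ satisfies $\int_{-1}^1F_+W\le\sup p_0$, because $u_+\le e^u$. Therefore

$$\int_{-1}^1|F|W=2\int_{-1}^1F_+W+H_m+\int_{|y|>1}FW\le C+\int_{|y|>1}|F|W .$$

Lemma 4(b) now gives $\int_{-1}^1|F|W\le C$, and hence

$$\int_{|y|>1}|F|W\le Ce^{-\eta N},\qquad w_m(z):=N^{-1}\log|F(z)|-\Phi(z)\le o(1)\ \text{ on }\mathbb C. \tag{13}$$

The function $w_m$ is subharmonic off $[-b,b]$, including at infinity. Let $\theta_m$ be its maximum on the unit circle.

Steps 2 and 3 show that $\limsup\theta_m=0$. Suppose not. Then, for some $\gamma$ with $0<7\gamma<\Phi(1)$ and all large even $m$, the maximum principle gives $w_m\le-6\gamma$ on $|z|\ge1$.

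*Step 2: lowering the degree.* Write $\Phi=\ell+L_\mu$. Choose $m/2-1$ points $t_j\in[-b,b]$ with $2N^{-1}\sum_j\delta_{t_j}\to\mu$, and set

$$B(z)=e^{N\ell}\prod_j\{(z-t_j)^2+\beta^2\}.$$

Locally uniformly off the two segments $[-b,b]\pm i\beta$, we have

$$N^{-1}\log|B(z)|\to\tfrac12\{\Phi(z+i\beta)+\Phi(z-i\beta)\}.$$

Fix $\beta>0$ so small that the segments lie inside the unit disc and this limit is within $\gamma/2$ of $\Phi$. For large $m$ we then have

$$|F/B|\le\zeta:=e^{-5\gamma N}\quad\text{on }|z|=1\text{ and on }|z|=2 .$$

We also have $B(\pm1)\ge e^{6\gamma N}$. Since $\Phi\le|y|^\alpha$ on $\mathbb R$, we have $\int BW\le e^{2\gamma N}$.

Divide $F$ by $B$, writing $F=BS+R$ with $\deg R<m-2$. The function $R/B$ is analytic on $|z|\ge1$ and vanishes at infinity. Thus $S$ is the Cauchy integral of $F/B$ over $|z|=2$, and $|S|\le2\zeta$ on the closed unit disc. Consequently $|R/B|\le3\zeta$ on $|z|=1$, and so on all of $|z|\ge1$.

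The polynomial $g=R-4\zeta B\in\mathcal P_{m-2}$ therefore satisfies

$$F-6\zeta B\le g\le F\ \text{ on }[-1,1],\qquad-7\zeta B\le g\le-\zeta B\ \text{ for real }|y|\ge1. \tag{14}$$

Every factor of $B$ increases with $|y|$ on each side of $[-1,1]$, so $B(y)\ge y^2B(\pm1)/C$ there. Hence

$$\int_{|y|>1}e^g\le\int_{|y|>1}(\zeta B)^{-1}\le Ce^{-\gamma N}.$$

For a polynomial $u$ define $\Psi(u)=\int_{\mathbb R}e^u-1-\int up_0$, and put $g_m(x)=g(x/\bar M)$. Combining the last display with (13) and (14) gives, for some $\eta'>0$ and all large even $m$,

$$\Psi(g_m)\le H_m+e^{-\eta'm}. \tag{15}$$

*Step 3: $V$ would be entire.* By the proof of Proposition 1, $\Psi(u)\ge H_{m-2}$ for every $u\in\mathcal P_{m-2}$. So (15) implies $H_{m-2}\le H_m+e^{-\eta'm}$.

By (1), $p_0$ is determined by its moments, and hence $p_m\to p_0$ weakly. With the second moment fixed, entropy is a constant minus the cross entropy relative to the standard normal law. It is therefore weakly upper semicontinuous, and $\limsup H_m\le H_0$. Summing the preceding inequalities gives $H_m\le H_0+Ce^{-\eta'm}$. By (15),

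$$\int\{e^{g_m+V}-1-(g_m+V)\}\,p_0=\Psi(g_m)-H_0\le Ce^{-\eta'm}.$$

Since $e^u-1-u\ge\frac13\min(u^2,|u|)$, it follows that $\int|g_m+V|\,p_0\le Ce^{-\eta'm/2}$.

Apply Lemma 4(b) to the rescaled difference $g_{m+2}-g_m\in\mathcal P_m$. For $z$ in a fixed compact set, $\Phi(z/\bar M)\to\Phi(0)=0$, so

$$|g_{m+2}(z)-g_m(z)|\le e^{-\eta'm/2+o(m)} .$$

Thus $g_m$ converges locally uniformly to an entire function, which must equal $-V$ on $\mathbb R$. This contradicts the hypothesis.

*Step 4: conclusion.* Take a subsequence with $\theta_m\to0$. By (13), choose $\kappa_m\to0$ with $w_m\le\kappa_m$ on $\mathbb C$. The function $\kappa_m-w_m$ is nonnegative and superharmonic off $[-b,b]$. Its value at $z$ is therefore at least its average over $[-b,b]$ under harmonic measure at $z$.

Harmonic measure at infinity is $\omega_b$. By Harnack's inequality, harmonic measure at any point of the unit circle is at least $\omega_b/C$. Hence

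$$\int(\kappa_m-w_m)\,d\omega_b\le C(\kappa_m-\theta_m)\to0 ,$$

and $w_m\to0$ in measure on $[-b,b]$.

For $|x|\le a_m$ we have $N\Phi(x/\bar M)=c|x|^\alpha$. So $\big|\log|f_m(x)|-c|x|^\alpha\big|\le\xi m$ outside a set of measure $o(a_m)$. Finally, the set on which $p_m\ge1$ has measure at most one, and elsewhere $|f_m|=-\log p_m$. □

The true value of $-\log p_0(x)$ is about $c|x|^\alpha$, so the fitted value is roughly the exponential of the correct one. The theorem covers the logistic and Laplace densities. It also covers every mixture of two different normal densities, since such a mixture has complex zeros. The result is compatible with convergence in distribution, because the collapse is detected only far out in the tails.

## 5. CONCLUSION

The support of a maxent density should be chosen with the number of moments in mind. For a polynomial log-density of degree $\alpha$ and a growing even number of moments, the tail probability measures the entropy loss once $M$ exceeds the existence threshold by a fixed factor greater than $2^{1/\alpha}$. For the standard normal law this means $M>2\sqrt m$ with a proportional margin. Between the two thresholds a solution exists, but its outer part consists of spikes. For targets satisfying (1) whose log-density is not entire, the tails collapse along a subsequence however wide the interval is.

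We have not treated existence exactly at $\tau=\tau_\alpha$, subexponential factors in the errors, or the Monte Carlo error from finitely many draws. We also leave open for which targets Theorem 8 holds along the full sequence.
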